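# Combining Knowledge from Similar Sources: Exact Error Bounds for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The tables of a Bayesian network are often collected from different populations, and the resulting model can be wrong even when every table is exact. In this paper we ask whether the practice becomes safe when the populations are almost identical, however large the network may be. We find the exact answer. If two networks on the same graph are at total variation distance $\varepsilon\le 1/2$, every combination of their tables is within $\frac{\varepsilon}{2}(3+\ln\frac{1}{2\varepsilon})$ of both. If one source is a subpopulation that omits a fraction $\varepsilon$ of the other, and the graph is linearly ordered in the sense of Druzdzel and Díez, the error for the general population is at most $\varepsilon+\frac{\varepsilon}{4}\ln\frac1\varepsilon$. Neither bound can be improved for any $\varepsilon$. Without linear ordering, the worst error is asymptotically $\sqrt{\varepsilon/8}$, even if all the tables come from the subpopulation. The bounds assume nothing about the number of variables, the number of parents, or the size of the probabilities.

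**Keywords:** Bayesian networks, combining knowledge, selection biases, total variation distance, martingale inequalities.

## 1. Introduction

A Bayesian network (Pearl, 1988) describes a joint distribution by giving one conditional probability table for each variable. The tables can be filled in separately, and any choice of them defines a distribution. A model may therefore take a prevalence from a census, the accuracy of a test from a hospital, and a prognosis from a registry.

Druzdzel and Díez (2003) showed that this freedom is dangerous. In one of their examples, the general population and a hospital agree that a posterior probability is 0.92, while a model that takes one table from each gives 0.06. In another, the model is wrong although all its tables come from the hospital. They also gave graphical conditions under which subpopulation tables can be used without any error.

The hospitals in those examples are very different from the general population. A knowledge engineer is more likely to combine sources that resemble each other, such as a census and a registry that covers 99% of it. Is a combination of two nearly identical sources nearly correct? Every change of source can introduce an error, and a large network leaves room for many changes.

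In this paper we determine the worst possible error. It tends to zero with the distance $\varepsilon$ between the sources, uniformly over all networks, but it is not bounded by any multiple of $\varepsilon$. We obtain it exactly for two arbitrary networks on a common graph, and for a population and a subpopulation on a linearly ordered graph. In both cases its order is $\varepsilon\ln(1/\varepsilon)$, whereas the best general size-independent bounds that we know of have order $\sqrt\varepsilon$. We then show that $\sqrt\varepsilon$ is the true order for subpopulations on unrestricted graphs, and we find its constant.

Section 2 defines the models. Section 3 gives two examples and reviews what earlier results imply. Section 4 states the three theorems, and Section 5 discusses their consequences. The main proofs are in the Appendix.

All variables take finitely many values. We write variables in upper case and values in lower case, with $+h$ and $\neg h$ for the values of a binary variable $H$. A configuration of the parents of $X_i$ is written $\mathrm{pa}(x_i)$. For a real number $y$, we put $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

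## 2. Conceptual Framework

### 2.1 Spliced Networks

Let $X_1,\dots,X_n$ be the nodes of an acyclic directed graph, with parents numbered before their children. A network $P$ consists of tables $P_i(x_i|\mathrm{pa}(x_i))$, and we also write $P$ for their product.

**Definition 1** *Given two families of tables $P_i$ and $R_i$ on the same graph and a set $A\subseteq\{1,\dots,n\}$, the corresponding splice is the network*
$$Q(\mathbf x)=\prod_{i\in A}R_i(x_i|\mathrm{pa}(x_i))\prod_{i\notin A}P_i(x_i|\mathrm{pa}(x_i)).$$

### 2.2 Subpopulations and Linear Ordering

A subpopulation is described by an additional childless node $H$, the selection variable. If $P$ is the general population, we write
$$R(\mathbf x)=\Pr(\mathbf x|+h),\qquad \varepsilon=\Pr(\neg h)\in(0,1),\qquad \rho=\frac{\varepsilon}{1-\varepsilon},$$
and we say that $R$ *omits a fraction* $\varepsilon$ of $P$. Then
$$P-(1-\varepsilon)R\ \text{ is nonnegative and has total mass }\varepsilon. \tag{1}$$

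The tables of the subpopulation are $R_i=\Pr(x_i|\mathrm{pa}(x_i),+h)$. A row whose parent configuration never occurs in the subpopulation may be filled in arbitrarily. Our results hold for every such choice.

The product of these tables need not be $R$. The following condition ensures that it is.

**Definition 2** (Druzdzel and Díez, 2003) *A graph is linearly ordered for $H$ if, for each node that is $H$ or an ancestor of $H$, every two parents of that node are joined by a link.*

Theorem 4 of their paper states that, for such a graph,
$$R(\mathbf x)=\prod_i R_i(x_i|\mathrm{pa}(x_i)). \tag{2}$$
They also show that any graph can be made linearly ordered by adding links.

### 2.3 Measuring the Error

We use the total variation distance
$$d(P,Q)=\max_E|P(E)-Q(E)|=\tfrac12\sum_{\mathbf x}|P(\mathbf x)-Q(\mathbf x)|=1-\sum_{\mathbf x}\min(P(\mathbf x),Q(\mathbf x)).$$
It bounds the cost of using the wrong model. If utilities lie in $[0,1]$, the expected utility of any diagnostic rule differs by at most $d(P,Q)$ between the two models. The rule that is optimal for $Q$ therefore loses at most $2d(P,Q)$ in population $P$.

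## 3. Problems of Combining Similar Sources

### 3.1 A Splice That Is Worse Than Either Source

A symptom can first appear at any of three stages. Let $X_i$ indicate that it has appeared by stage $i$, and let $T$ be the stage of onset. A registry contains everyone who develops the symptom. The graph is $X_1\to X_2\to X_3\to H$, which is linearly ordered.

| | $T=1$ | $T=2$ | $T=3$ | never |
|---|---|---|---|---|
| Population $P$ | 0.8910 | 0.0981 | 0.0009 | 0.01 |
| Registry $R$ (rounded) | 0.9000 | 0.0991 | 0.0009 | 0 |
| Splice $Q$ | 0.9000 | 0.0900 | 0.0100 | 0 |

Table 1: Stage of onset when the registry omits 1% of the population.

The table of $X_i$ gives the probability of onset at stage $i$ among those still free of the symptom. These probabilities are $0.891,\ 0.9,\ 9/109$ in the population and $0.9,\ 109/110,\ 1$ in the registry. Taking the second from the population and the others from the registry gives the last row of Table 1. The sources are at distance $0.01$, but $d(P,Q)=0.0181$. Late onset is eleven times as likely in the splice as in either source.

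**Analysis of the problem** The sources disagree strongly about the third table. Within the registry this does little harm, because its second table lets very few people reach the third stage. The splice removes that compensation. Longer chains can repeat the effect many times.

### 3.2 A Subpopulation Model with a Much Larger Error

Let $U$ be uniform on $\{0,1,\dots,m\}$, with $m$ odd. For $i=1,\dots,m$, a child $C_i$ of $U$ equals 1 exactly when $U\in\{0,i\}$. A symptom $S_i=\pm1$ has the single parent $C_i$ and is uniform when $C_i=1$. The registry omits the people with $U=0$ and $\sum_iS_i<0$, so $\varepsilon=1/(2m+2)$.

Let $Q$ take all its tables from the registry, and let $\mu$ be the expected absolute value of the average of $m$ independent uniform signs. Among registered people with $C_i=1$, two thirds have $U=i$, and for them $S_i$ has mean 0. The other third have $U=0$, and for them it has mean $\mu$. The table of $S_i$ therefore records the mean $\mu/3$.

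Consider the variable that equals $S_U$ when $U\ne0$ and equals 0 otherwise. Its mean is 0 under $P$ and $R$, and $\frac{2m}{2m+1}\cdot\frac\mu3$ under $Q$. For $m=4999$ we have $\varepsilon=0.0001$ and $\mu\approx0.0113$, so $Q$ is more than $18\varepsilon$ away from both populations.

**Analysis of the problem** The graph is not linearly ordered. The same few omitted people bias many tables, and the model applies each biased table to a different group that was fully registered.

### 3.3 Discussion

Sensitivity analysis bounds the error of a network in terms of the changes made to its tables (Chan and Darwiche, 2005, Wright and Smith, 2018). As the first example shows, those changes can be large when the populations are close. Summing errors over the nodes gives $O(n\varepsilon)$; see Daskalakis and Pan (2017) for subadditive bounds of this kind. Cheng et al. (2018) obtain a size-independent, nearly linear error for learning a binary network from corrupted data. Their guarantee concerns a filtering algorithm, and it requires lower bounds on the table entries and on the probabilities of the parent configurations.

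Two known tools give bounds without such assumptions. First, a splice is the distribution of a conversation in which one party announces the variables in $A$ and another announces the rest. The Pythagorean lemma of Bar-Yossef et al. (2004) then says that the squared Hellinger distance from $P$ to $Q$ is at most twice that from $P$ to $R$. For two networks at distance $\varepsilon$, this gives $d(P,Q)\le2\sqrt\varepsilon$.

Second, the tables of a subpopulation maximize its expected log-likelihood. On any graph, therefore, $\mathrm{KL}(R\|Q)\le \mathrm{KL}(R\|P)\le-\ln(1-\varepsilon)$, and Pinsker's inequality gives an error of at most about $\sqrt{\varepsilon/2}$.

We will see that the first bound has the wrong order and that the second is too large by a factor of two.

## 4. How Wrong a Spliced Model Can Be

### 4.1 Two Sources with a Common Graph

**Theorem 3** *Let $P$ and $R$ be networks on the same graph, with $d(P,R)=\varepsilon>0$. Every splice $Q$ satisfies*
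$$d(P,Q)\le\omega(\varepsilon):=\begin{cases}\dfrac\varepsilon2\Big(3+\ln\dfrac1{2\varepsilon}\Big), & \varepsilon\le\frac12,\\[2mm] 2\varepsilon-\varepsilon^2, & \varepsilon\ge\frac12 .\end{cases}$$
*For each $\varepsilon$, the supremum of $d(P,Q)$ equals $\omega(\varepsilon)$, even among chains of variables with at most four values.*

By symmetry, the same bound holds for $d(R,Q)$. For sources at distance $0.01$, the guarantee improves from $2\sqrt\varepsilon=0.2$ to $0.0346$. At distance $0.0001$, it improves from $0.02$ to $0.00058$.

The proof examines the two sources from the standpoint of the splice. If the variables are drawn in order from $Q$, the ratios $P/Q$ and $R/Q$ are nonnegative martingales, and only one of them moves at each node. The expectation of a function that is concave in each ratio separately can therefore only decrease.

Bounding martingales by such functions is the method of Burkholder (1984). Once these martingales are identified, his weak-type inequality already gives the order $\varepsilon\ln(1/\varepsilon)$. The exact value requires a function fitted to this problem. Its logarithmic part is of the kind used by Osękowski (2008); see Stolyarov et al. (2023) for recent work on bounded martingales. Our extremal chains are staircase constructions in the style of Burkholder (1984) and Conti et al. (2005).

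The bound extends to any number of sources.

**Corollary 4** *Let $Q$ be obtained from $P$ by replacing disjoint sets of tables with those of networks $R^1,\dots,R^N$ on the same graph. Then $d(P,Q)\le\sum_j\omega(d(P,R^j))$, where $\omega(0)=0$.*

**Proof** Let $Q^j$ make only the $j$th replacement, and put $z_j=Q^j/P$ on the support of $P$. There $Q/P=\prod_jz_j$, and $(1-\prod_jz_j)_+\le\sum_j(1-z_j)_+$. Taking expectations under $P$ gives $d(P,Q)\le\sum_jd(P,Q^j)$. Theorem 3 bounds each term. ■

### 4.2 A Subpopulation with a Linearly Ordered Graph

When one source is a subpopulation of the other, the error for the general population is asymptotically half as large.

**Theorem 5** *Let the graph be linearly ordered for $H$, and let $R$ omit a fraction $\varepsilon$ of $P$. Every splice $Q$ satisfies*
$$d(P,Q)\le\varepsilon+\frac\varepsilon4\ln\frac1\varepsilon \tag{3}$$
*and*
$$d(R,Q)\le\begin{cases}\dfrac\rho2+\dfrac\rho4\ln\dfrac1\rho, & \varepsilon\le\frac12,\\[2mm] \varepsilon, & \varepsilon\ge\frac12 .\end{cases} \tag{4}$$
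*For each $\varepsilon$, each right-hand side is the exact supremum, even among binary chains $X_1\to\dots\to X_n\to H$.*

The extremal networks are longer versions of the example in Section 3.1, with tables taken alternately from the two sources. For $\varepsilon=0.01$, the bound (3) is about $0.0215$, so three variables already produce most of the possible error.

### 4.3 A Subpopulation with an Arbitrary Graph

**Theorem 6** *As $\varepsilon\to0$, the supremum of $d(P,Q)$ over all networks, all subpopulations that omit a fraction $\varepsilon$, and all splices is*
$$\sqrt{\varepsilon/8}+O(\varepsilon^{2/3}).$$
*The same is true of $d(R,Q)$. Both statements remain true if $Q$ is required to take every table from the subpopulation.*

For small $\varepsilon$, then, a model that takes everything from one registry but lacks the links required by Definition 2 can be far worse than any splice on a graph that has them.

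## 5. Conclusions

Tables from similar populations can be combined in a network of any size, at the price of a logarithmic factor that we have determined exactly. This guarantee requires both populations to factorize over the graph. For a subpopulation, linear ordering ensures that they do. Druzdzel and Díez introduced this condition to make a single-source model exact. Theorems 5 and 6 show that it also protects models that mix sources, reducing the worst error from order $\sqrt\varepsilon$ to order $\varepsilon\ln(1/\varepsilon)$.

The analysis has three limits. We treated the tables as exact, whereas added links make them harder to estimate. Total variation controls performance over the whole population, and a posterior based on rare evidence can still be badly wrong. Finally, our suprema range over graphs of unbounded size, and a particular graph may admit a smaller bound.

Theorem 3 also applies outside knowledge engineering, because every distribution factorizes over a complete graph. It covers any two models of finite sequences that take turns generating symbols. In particular, if the transcripts of a private-coin two-party protocol on inputs $(x,y)$ and $(x',y')$ are at distance $\varepsilon$, the transcript on $(x',y)$ is within $\omega(\varepsilon)$ of both, and this is best possible.

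## Appendix. Proofs of Theorems 3, 5, and 6

### A.1 Upper Bounds for Two Networks

We call a function *biconcave* if it is concave in each of its two arguments when the other is fixed. Fix $0<t\le1$, put $\lambda=1+\frac12\ln\frac1t$, and define
$$g(y)=\begin{cases}\frac12\big(1+\ln\frac yt\big), & t\le y\le1,\\[1mm] \lambda+\frac12-\frac2{y+1}, & y\ge1.\end{cases}$$
This function is increasing and continuously differentiable, with $g(t)=\frac12$, $g(1)=\lambda-\frac12$, and $g<\lambda+\frac12$. For $a,b\ge-1$, let $M=\max(|a|,|b|)$ and
$$B_t(a,b)=\begin{cases}\dfrac{t^2+ab}{2t}, & M\le t,\\[2mm] M-|a-b|\,g(M), & M\ge t.\end{cases}$$
The two expressions agree at $M=t$, by the identity
$$ab=M^2-M|a-b|. \tag{5}$$

**Proposition 7** *$B_t$ is biconcave on $[-1,\infty)^2$.*

**Proof** By symmetry it suffices to fix $b$ and vary $a$. Put $k=\max(|b|,t)$. For $|a|\le k$ the function is affine. For $a\ge k$ it equals $a-(a-b)g(a)$, which is continuously differentiable, with second derivative
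$$-\frac1a+\frac{a-b}{2a^2}\quad(a<1),\qquad\qquad -\frac{4}{(a+1)^2}+\frac{4(a-b)}{(a+1)^3}\quad(a>1).$$
The first is nonpositive because $b\ge-a$, and the second because $b\ge-1$.

At $a=k$ the right derivative is $1-g(k)-(k-b)g'(k)$. There are three cases.

- If $|b|\le t$, both one-sided derivatives equal $b/(2t)$.
- If $b=k>t$, the left derivative is $g(k)$ and the right derivative is $1-g(k)\le g(k)$.
- If $b=-k<-t$, then $k\le1$, and both equal $-g(k)$.

This proves concavity for $a\ge\max(-k,-1)$. On $[-1,1]^2$ we have $B_t(a,b)=B_t(-a,-b)$, which gives concavity for $-1\le a\le k$ when $k<1$. The two intervals overlap, so the proof is complete. ■

**Proposition 8** *For $a,b\ge-1$,*
$$|a|\le B_t(a,b)+\tfrac12(a-b)+\lambda|a-b| .$$

**Proof** If $M\le t$, Equation 5 gives
$$B_t=\frac{t^2+M^2}{2t}-\frac M{2t}|a-b|\ge M-\tfrac12|a-b|,$$
and the claim follows from $\lambda\ge1$.

Let $M\ge t$. If $a\ge b$, the right-hand side is $M+(a-b)(\lambda+\frac12-g(M))\ge M$. If $a<b$, it is $M+(b-a)(\lambda-\frac12-g(M))$, which is at least $M$ when $M\le1$.

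In the remaining case $a<b=M$ and $b>1$, and the right-hand side is
$$b-(b-a)\frac{b-1}{b+1}.$$
This is affine in $a$ and equals $|a|$ at $a=-1$ and at $a=b$. It is therefore at least $|a|$ between these points. ■

**Proposition 9** *Let $Q$ be a splice of two networks $P$ and $R$. For every $c>0$,*
$$2\,d(P,Q)\le B_t(0,c-1)+\frac{1-c}2+\lambda\sum_{\mathbf x}|P(\mathbf x)-cR(\mathbf x)| .$$

**Proof** Both sides are continuous in the tables, so we may assume that all entries are positive. Draw $\mathbf X$ from $Q$ and put
$$u_i=\prod_{j\le i}\frac{P_j}{Q_j},\qquad v_i=\prod_{j\le i}\frac{R_j}{Q_j},\qquad u_0=v_0=1 .$$
Given $X_1,\dots,X_{i-1}$, the pair $(u_i,v_i)$ has mean $(u_{i-1},v_{i-1})$. Moreover, $v_i=v_{i-1}$ if $i\in A$, and $u_i=u_{i-1}$ otherwise. Applying Jensen's inequality at each step gives
$$\mathbb E_Q\,F(u_n,v_n)\le F(1,1)\quad\text{for every biconcave }F. \tag{6}$$

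Put $a=u_n-1$ and $b=cv_n-1$. By (6) and Proposition 7, $\mathbb E_QB_t(a,b)\le B_t(0,c-1)$. Since $u_n=P/Q$ and $v_n=R/Q$, we also have
$$\mathbb E_Q|a|=2d(P,Q),\qquad \mathbb E_Q(a-b)=1-c,\qquad \mathbb E_Q|a-b|=\sum|P-cR| .$$
It remains to take expectations in Proposition 8. ■

**Proposition 10** *In the same setting, for every $s\ge2$,*
$$s^2\,(1-d(P,Q))\ge2s\,(1-d(P,R))-1 .$$

**Proof** We may again assume positive tables. Let $f(y)=y$ for $0\le y\le s$ and $f(y)=2s-s^2/y$ for $y\ge s$. This function is increasing, concave, and continuously differentiable. Put $F(u,v)=\min(u,v)\,f(\max(u,v))$.

For fixed $v$, the function $F$ has slope $f(v)$ on $u\le v$ and equals $vf(u)$ on $u\ge v$. Since $vf'(v)\le f(v)$, it is concave in $u$. By symmetry it is biconcave.

With $w=\min(u,v)$, we claim that
$$F(u,v)\ge 2sw-s^2\min(1,u).$$
If $w\ge1$, then $F\ge wf(w)\ge2sw-s^2$. If $w<1$, the right-hand side is at most $sw(2-s)\le0$. The proposition now follows from (6), because $\mathbb E_Q\min(u_n,v_n)=1-d(P,R)$ and $\mathbb E_Q\min(1,u_n)=1-d(P,Q)$. ■

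### A.2 Extremal Chains

**Proposition 11** *For each $\varepsilon\in(0,1)$, there are binary chains and subpopulations omitting a fraction $\varepsilon$ for which $d(P,Q)$ is at least a quantity that tends to the right-hand side of (3). Here $Q$ takes exactly the odd-numbered tables from the subpopulation. For $\varepsilon<\frac12$, the same holds for $d(R,Q)$ and (4), with exactly the odd-numbered tables taken from the general population.*

**Proof** As in Section 3.1, let $X_i$ indicate that $T\le i$, and let $H=X_n$. The table of $X_i$ is determined by the ratio $\Pr(T>i)/\Pr(T>i-1)$.

Take a sequence of nonnegative pairs $(\alpha_i,\beta_i)$, $0\le i\le n$, in which one coordinate increases at each step and the other stays fixed. We require $\alpha_0+\beta_0=\varepsilon(1+\alpha_0)$, and $\alpha_i<\infty$ and $\beta_i<1$ for $i<n$. The last step sets $\alpha_n=\infty$, understood as a limit, or $\beta_n=1$. Define
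$$P(T>i)=\frac{\varepsilon(1+\alpha_i)}{\alpha_i+\beta_i}=\varepsilon+\frac{\varepsilon(1-\beta_i)}{\alpha_i+\beta_i}. \tag{7}$$
The two forms show that this sequence decreases from 1 to $\varepsilon$. Hence the subpopulation omits a fraction $\varepsilon$, and
$$R(T>i)=\frac{\rho(1-\beta_i)}{\alpha_i+\beta_i}.$$

Let $Q$ use the table of $R$ when $\alpha$ increases and the table of $P$ when $\beta$ increases. In both cases the ratio defining the table is $(\alpha_{i-1}+\beta_{i-1})/(\alpha_i+\beta_i)$, so
$$Q(T>i)=\frac{\alpha_0+\beta_0}{\alpha_i+\beta_i}. \tag{8}$$

For $0<t<1$ and $m\ge2$, put $\gamma=t^{-1/m}$ and $s_j=t\gamma^j$. Then
$$\sigma:=s_j\Big(\frac1{s_{j-1}+s_j}-\frac1{2s_j}\Big)=\frac{\gamma-1}{2(\gamma+1)},\qquad \lim_{m\to\infty}m\sigma=\tfrac14\ln\tfrac1t .$$

For (3), take $t=\varepsilon$ and the pairs
$$(0,s_0),\ (s_0,s_0),\ (s_0,s_1),\ (s_1,s_1),\ \dots,\ (s_{m-2},s_{m-1}),\ (\infty,s_{m-1}).$$
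At step $2j+1$ we have $\beta=s_j$, so (7) and (8) give $P(T=2j+1)=(1-s_j)\,Q(T=2j+1)$. Therefore
$$d(P,Q)\ge\sum_{j=0}^{m-1}s_j\,Q(T=2j+1)=\frac t2+(m-2)t\sigma+\Big(\frac t2+t\sigma\Big),$$
which tends to $t+\frac t4\ln\frac1t$.

For (4), take $t=\rho$ and the pairs
$$(s_0,0),\ (s_0,s_0),\ (s_1,s_0),\ (s_1,s_1),\ \dots,\ (s_m,s_m)=(1,1).$$
At step $2j+1$ we have $\alpha=s_j$. Since $R=P/(1-\varepsilon)$ on $T\le n$, we get $R(T=2j+1)=(1+s_j)\,Q(T=2j+1)$. Therefore
$$d(R,Q)\ge\sum_{j=0}^{m}s_j\,Q(T=2j+1)=\frac t2+mt\sigma,$$
which tends to $\frac t2+\frac t4\ln\frac1t$. ■

**Proof [Theorem 5]** By (2), $R$ is a network on the same graph as $P$. Apply Proposition 9 with $c=1-\varepsilon$ and $t=\varepsilon$. By (1), the sum in it equals $\varepsilon$, so
$$2d(P,Q)\le\tfrac\varepsilon2+\tfrac\varepsilon2+\varepsilon\big(1+\tfrac12\ln\tfrac1\varepsilon\big).$$
This is (3).

For (4), exchange $P$ and $R$ and take $c=1+\rho$, so that $\sum|R-cP|=\rho$. If $\rho\le1$, the choice $t=\rho$ gives $2d(R,Q)\le\rho(1+\frac12\ln\frac1\rho)$. If $\rho\ge1$, the choice $t=1$ gives
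$$2d(R,Q)\le\rho-\rho\Big(\frac32-\frac2{\rho+1}\Big)-\frac\rho2+\rho=2\varepsilon .$$

Sharpness follows from Proposition 11, except for (4) with $\varepsilon\ge\frac12$. In that case take one binary variable, $H=X_1$, and $Q=P$. ■

**Proof [Theorem 3]** For $\varepsilon\le\frac12$, apply Proposition 9 with $c=1$ and $t=2\varepsilon$. (If $\varepsilon=0$, letting $t\to0$ gives $Q=P$, as used in Corollary 4.) For $\frac12\le\varepsilon<1$, apply Proposition 10 with $s=1/(1-\varepsilon)$. The case $\varepsilon=1$ is trivial.

For sharpness when $\varepsilon\ge\frac12$, use $X_1\to X_2$ with
$$P(+x_1)=1-\varepsilon,\qquad P(+x_2|+x_1)=P(+x_2|\neg x_1)=1,$$
$$R(+x_1)=1,\qquad R(+x_2|+x_1)=1-\varepsilon,\qquad R(+x_2|\neg x_1)=0 .$$
Then $d(P,R)=\varepsilon$, and $Q=P_1R_2$ has $d(P,Q)=1-(1-\varepsilon)^2$.

When $\varepsilon<\frac12$, put $t=2\varepsilon$ and use both chains of Proposition 11 with this $t$. In the first, call the population $P^-$ and the subpopulation $R^-$. In the second, call the subpopulation $P^+$ and the population $R^+$. By (1),
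$$\sum|P^\pm-(1\pm t)R^\pm|=t,$$
and each splice $Q^\pm$ takes exactly the odd-numbered tables from $R^\pm$. Make the lengths equal by appending variables that copy their parents.

Add a root $D=\pm$ that chooses the chain, with $P(D=\pm)=\frac12$ and $R(D=\pm)=\frac{1\pm t}2$. Carrying $D$ along in every node gives a single chain of variables with at most four values, and $d(P,R)=t/2=\varepsilon$. If $Q$ takes the table of $D$ from $P$ and the others as before, then
$$d(P,Q)=\tfrac12\,d(P^-,Q^-)+\tfrac12\,d(P^+,Q^+)\ \longrightarrow\ \tfrac{3t}4+\tfrac t4\ln\tfrac1t=\omega(\varepsilon).\qquad■$$

### A.3 Arbitrary Graphs

**Proposition 12** *On any graph, let $R$ omit a fraction $\varepsilon$ of $P$. For every splice $Q$ and every $0<\eta\le\frac14$,*
$$d(P,Q)\le\sqrt{(1+16\eta)\rho/8}+10\rho/\eta^2 .$$

**Proof** Throughout, $\mathbb E$ denotes expectation under $R$, and $\langle\cdot\rangle_i$ denotes the average over $x_i$ with weights $P_i(x_i|\mathrm{pa}(x_i))$. Entries with $P_i=0$ are ignored.

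Put $r_i=R_i/P_i$ if $i\in A$ and the parent configuration has positive probability under $R$. Put $r_i=1$ otherwise. Then $\langle r_i\rangle_i=1$, and $Z:=Q/P$ equals $\prod_ir_i$ on the support of $R$. Let $\xi_i$ be the point of $[-\eta,\eta]$ nearest to $r_i-1$, and define
$$\nu_i=\langle(r_i-1)\xi_i\rangle_i\ge\langle\xi_i^2\rangle_i,\qquad V=\sum_i\nu_i,\qquad W=\sum_i\big(\xi_i-\langle r_i\xi_i\rangle_i\big).$$
Terms with $i\notin A$ vanish. For $i\in A$, the distribution of $X_i$ given its parents under $R$ is $r_iP_i$. Hence $\mathbb EW=0$.

*Step 1: $W$ is small.* For $|y|\le1$ we have $e^y\le1+y+\frac{y^2}2(1+\frac{|y|}2)$. Thus, for $\theta\in\{1,2\}$,
$$\big\langle e^{\theta(\xi_i-\langle\xi_i\rangle_i)}\big\rangle_i\le e^{\theta^2(1+2\eta)\nu_i/2}.$$
Note that $\sum_i(\xi_i-\langle\xi_i\rangle_i)=W+V$. Summing out the variables in reverse order shows that the exponential below has mean at most 1 under $P$. Since $R\le(1+\rho)P$,
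$$\mathbb E\exp\big(\theta(W+V)-\tfrac12\theta^2(1+2\eta)V\big)\le1+\rho .$$

Taking $\theta=1$ and using $e^y\ge1+y$ gives $(\frac12-\eta)\mathbb EV\le\rho$, so $\mathbb EV\le4\rho$. Taking $\theta=2$ and writing $Y=2W-4\eta V$ gives
$$\mathbb E(e^Y-1-Y)\le\kappa:=(1+16\eta)\rho .$$
Now $e^y-1-y\ge y^2/(2+|y|)$, and $s^2/(2+s)$ is convex for $s\ge0$. By Jensen's inequality, $s=\mathbb E|Y|$ satisfies $s^2\le\kappa(2+s)$, so $s\le\sqrt{2\kappa}+\kappa$. Using $\mathbb EW=0$ again,
$$\mathbb EW_-=\tfrac12\mathbb E|W|\le\tfrac14(\mathbb E|Y|+4\eta\,\mathbb EV)\le\sqrt{\kappa/8}+\tfrac94\rho . \tag{9}$$

*Step 2: comparison of $\ln Z$ with $W$.* Let $G$ be the event that $|r_i-1|\le\eta$ for every $i$. At an entry with $|r_i-1|>\eta$, we have
$$|r_i-1|=(r_i-1)\xi_i/\eta\qquad\text{and}\qquad r_i\le2(r_i-1)\xi_i/\eta^2 .$$
The second relation and a union bound give $R(\text{not }G)\le2\mathbb EV/\eta^2\le8\rho/\eta^2$. The first gives
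$$\langle r_i\xi_i\rangle_i\ge\langle\xi_i\rangle_i=\langle\xi_i-(r_i-1)\rangle_i\ge-\nu_i/\eta .$$
At every entry, $r_i\xi_i^2\le(1+\eta)(r_i-1)\xi_i$, so $\mathbb E\sum_i\xi_i^2\le5\rho$.

On $G$ we have $\ln r_i\ge\xi_i-\xi_i^2$, and therefore
$$(1-Z)_+\le(\ln Z)_-\le W_-+V/\eta+\sum_i\xi_i^2 .$$
By (1), $d(P,Q)=\mathbb E_P(1-Z)_+\le\varepsilon+\mathbb E(1-Z)_+$. Combining these estimates with (9) gives
$$d(P,Q)\le\sqrt{\kappa/8}+\rho\Big(1+\frac94+5+\frac4\eta+\frac8{\eta^2}\Big)\le\sqrt{\kappa/8}+\frac{10\rho}{\eta^2}.\qquad■$$

**Proposition 13** *For every sufficiently small $\varepsilon$, there is a network with a subpopulation omitting a fraction $\varepsilon$ such that the model $Q=\prod_iR_i$ is at distance at least $\sqrt{\varepsilon/8}-O(\varepsilon^{3/4})$ from both $P$ and $R$.*

**Proof** We refine the example of Section 3.2. For small $\delta>0$, put $K=(1+\sqrt\delta)(1+2\delta)$. Given signs $S_1,S_2,\dots$, let $L_j=\prod_{i\le j}(1+2\delta S_i)$. Let $\tau$ be the first $j$ with $L_j\ge1+\sqrt\delta$, truncated at an integer $m$ chosen below. Then $L_\tau\le K$.

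Let $\Pr^*$ make the signs independent with mean $2\delta$. On events determined by $S_1,\dots,S_\tau$, its density with respect to independent uniform signs is $L_\tau$. Put $p_i=\Pr^*(\tau\ge i)$ and $N=\sum_{i\le m}p_i=\mathbb E^*\tau$.

Under $\Pr^*$, the random walk $\ln L_j$ has bounded increments and positive drift $2\delta^2+O(\delta^4)$. By Wald's identity, its untruncated passage time has mean at least $\ln(1+\sqrt\delta)$ divided by this drift. By monotone convergence, we can choose $m$ so that
$$N\ge\tfrac12\,\delta^{-3/2}\big(1-O(\sqrt\delta)\big). \tag{10}$$

The network has the following nodes.

- The root $U$ has $P(U=0)=K/(K+N)$ and $P(U=i)=p_i/(K+N)$ for $1\le i\le m$.
- The binary node $C_i$ has parents $U,S_1,\dots,S_{i-1}$. It equals 1 exactly when $U=i$, or when $U=0$ and $\tau\ge i$.
- The sign $S_i$ has the single parent $C_i$. It is uniform when $C_i=1$, and it has any positive distribution otherwise.
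- The probability of $+h$ is $L_\tau/K$ when $U=0$, and 1 otherwise.

Since $L_\tau$ has mean 1 given $U=0$, the omitted fraction is
$$\varepsilon_0=\frac{K-1}{K+N}\le2\delta^2\big(1+O(\sqrt\delta)\big),$$
by (10). For $s=\pm1$,
$$\Pr(+h,\,U=0,\,C_i=1,\,S_i=s)=\frac{p_i}{K+N}\cdot\frac{1+2\delta s}2,$$
$$\Pr(+h,\,U=i,\,S_i=s)=\frac{p_i}{K+N}\cdot\frac12 .$$
Adding these shows that $R(S_i=s\,|\,C_i=1)=(1+\delta s)/2$.

Selection leaves the deterministic tables of the $C_i$ unchanged, and $R(U\neq0)=N/(N+1)$. The variable equal to $S_U$ when $U\ne0$, and to 0 otherwise, thus has mean $\delta N/(N+1)$ under $Q$. Its mean under $P$ and under $R$ is 0. As it lies in $[-1,1]$, both distances are at least $\frac\delta2\cdot\frac N{N+1}$.

Given $\varepsilon$, take $\delta=\sqrt{\varepsilon/2}\,(1-c\,\varepsilon^{1/4})$, with an absolute constant $c$ large enough that $\varepsilon_0\le\varepsilon$. Multiply all selection probabilities by $(1-\varepsilon)/(1-\varepsilon_0)$. This makes the omitted fraction exactly $\varepsilon$ and leaves $R$ unchanged. The lower bound becomes $\sqrt{\varepsilon/8}-O(\varepsilon^{3/4})$. ■

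**Proof [Theorem 6]** Proposition 12 with $\eta=\varepsilon^{1/6}$ gives $d(P,Q)\le\sqrt{\varepsilon/8}+O(\varepsilon^{2/3})$. The same bound holds for $d(R,Q)$, since $d(P,R)\le\varepsilon$. Proposition 13 gives the matching lower bounds, with every table taken from the subpopulation. ■
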